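# A short proof of the null distribution of the EM test for mixtures of generalized linear models

Claude

*Autonomous unpublished manuscript*

**Summary.** Gao, Shen, Ning, Feng and Hu (2021) state that their EM test for the number of patient subgroups has a mixture of chi-square distributions as its null limit. We give a short, self-contained proof. The usual induction over EM iterations is replaced by one deterministic inequality, which bounds the movement of the mixing weights by the available gain in likelihood. The rest needs one Taylor expansion of the mixture density, the law of large numbers and the central limit theorem. The printed statement requires a correction: an estimated common effect must contribute its score to the limiting covariance, as a counterexample shows. The proof also allows any number $o(n)$ of iterations.

**Key words:** Chi-bar-square distribution; EM algorithm; generalized linear model; mixture model; Pinsker's inequality.

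## 1. Introduction

A mixture of regressions describes a population in which a biomarker acts differently in different latent subgroups. Testing the number of subgroups is awkward, because a superfluous component can either coincide with another one or have a vanishing weight and an arbitrary location. The EM test (Li, Chen and Marriott, 2009; Li and Chen, 2010) avoids the second possibility by starting from fixed splitting proportions and running only a few EM iterations. Gao et al. (2021) carried the test over to generalized linear models (GLMs). Their main result, Theorem 3, gives its null distribution.

The specific difficulty is to show that the iterations stay where the likelihood is approximately quadratic. The proofs we know do this by induction. Gao et al., following Li and Chen (2010), carry six convergence rates through every iteration. Each step expands the posterior weights, proves consistency again component by component, and repeats the likelihood expansion. The leanest version we know is that of Kasahara and Shimotsu (2019) and Kasahara et al. (2026). They reparametrize the model and induct on a lemma showing that an update from a consistent point barely changes the mixing proportion. Le et al. (2026) treat the unrestricted maximum likelihood estimator using Donsker classes, but that estimator has a different limit.

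We remove the induction. Only $o_p(n)$ log-likelihood is available to be gained, and an entropy inequality shows that this cannot pay for a visible change in the weights. The inequality uses no smoothness, no consistency and no formula for the updates. Once the weights stay away from zero, we group the fitted atoms by the nearest true atom and never need to track their labels. A single expansion then serves for the null fit, the upper bound and the lower bound.

The ingredients have precedents. The entropy identity is due to Dempster, Laird and Rubin (1977); see Chrétien and Hero (2000) for its proximal interpretation. The reweighting inequality goes back to Cover (1984), and Zhu and Hunter (2015) use a gain formula with Pinsker's inequality to compare successive iterates. The consistency argument is Wald's (1949), the moment coordinates and cubic bound are those of Li and Chen (2010), and the final Gaussian calculation is Kudô's (1963). We reprove what we use. Our contribution is the use of the entropy bounds to eliminate the asymptotic analysis of the EM updates.

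## 2. Method

### 2.1 The framework

Let $D_i=(Y_i,X_i,Z_i)$, $i\le n$, be i.i.d. Let $f(D;\theta,\gamma)>0$ be the conditional density of $Y$ in a GLM with linear predictor $X^T\theta+Z^T\gamma$. The GLM form plays no role in the proofs. The parameters range over closed sets $\Theta\subset\mathbb R^p$ and $\Gamma\subset\mathbb R^q$, and $q=0$ is allowed. Put $f(D;\Psi,\gamma)=\int f(D;\theta,\gamma)\,d\Psi(\theta)$.

Under the null hypothesis the density is $f_0=f(\cdot;\Psi_0,\gamma_0)$, where $\Psi_0$ has masses $\alpha_{0h}>0$ at $m_0$ distinct points $\theta_{0h}$. We center the log-likelihood at the truth, which does not affect the test:
$$l_n(\Psi,\gamma)=\sum_{i=1}^n\log\{f(D_i;\Psi,\gamma)/f_0(D_i)\}.$$

### 2.2 EM test

A parameter $\xi$ of the alternative model consists of $\gamma$, atoms $\theta_{1h},\theta_{2h}$, and weights $\pi_{1h}=\alpha_h\beta_h$, $\pi_{2h}=\alpha_h(1-\beta_h)$, for $h\le m_0$. A single index $j$ will run over these $2m_0$ components. The penalized log-likelihood is
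$$pl_n(\xi)=l_n(\xi)+\operatorname{pen}(\beta),\qquad \operatorname{pen}(\beta)=\textstyle\sum_h\operatorname{pen}(\beta_h)\le0.$$
Define
$$\omega_{ij}(\xi)=\frac{\pi_jf(D_i;\theta_j,\gamma)}{f(D_i;\Psi,\gamma)},\qquad Q(\xi'\mid\xi)=\sum_{i,j}\omega_{ij}(\xi)\log\{\pi'_jf(D_i;\theta'_j,\gamma')\}.$$
A *generalized EM step* is any move $\xi\to\xi'$ such that
$$Q(\xi'\mid\xi)+\operatorname{pen}(\beta')\ge Q(\xi\mid\xi)+\operatorname{pen}(\beta).$$

Let $\hat\xi$ be the null maximum likelihood estimator, with atoms ordered by their coordinate sums $\hat\theta_h^T\mathbf 1$. The midpoints between consecutive sums cut $\mathbb R$ into intervals $I_1,\dots,I_{m_0}$. Fix a finite set $\mathcal B\subset(0,0.5]$. For $\beta_0\in\mathcal B^{m_0}$, let $\xi^{(1)}$ maximize $pl_n$ over
$$\Omega(\beta_0)=\{\xi:\ \beta=\beta_0,\ \ \theta_{1h}^T\mathbf 1,\theta_{2h}^T\mathbf 1\in I_h\text{ for all }h\}.$$
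As in Gao et al., the maximizers are taken to exist and to be measurable.

An iteration $\xi^{(k)}\to\xi^{(k+1)}$ maximizes $Q+\operatorname{pen}$ first in $(\alpha,\beta,\theta)$ and then in $\gamma$. It amounts to one generalized EM step, or two if the posterior weights are refreshed in between. (An undefined term $q_\lambda$ appears in the printed $\theta$-update but not in the objective function. We take it to be zero.) The statistic is
$$EM_n^{(K)}=\max_{\beta_0\in\mathcal B^{m_0}}2\{l_n(\xi^{(K)})+\operatorname{pen}(\beta_0)-l_n(\hat\xi)\}.$$
Our proofs apply equally with $\operatorname{pen}(\beta^{(K)})$ in place of $\operatorname{pen}(\beta_0)$.

## 3. Asymptotic theory

The assumptions and all proofs are in the Supplementary File below. The first theorem holds for every data set and replaces the induction.

**Theorem 1.** *Suppose $pl_n(\xi)$ is finite and $\xi'$ is reached from $\xi$ by $k$ generalized EM steps. Put $g=pl_n(\xi')-pl_n(\xi)$ and $R=\sup l_n-pl_n(\xi)$, the supremum being over the whole alternative model. Then $0\le g\le R$ and*
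$$\|\pi'-\pi\|_1\le\sqrt{2/n}\,\big(2\sqrt R+\sqrt{kg}\big).$$

Write $f_h=f(\cdot;\theta_{0h},\gamma_0)$, and let $\partial_k$ denote differentiation in the $k$th coordinate of $\theta$. Define the column vectors
$$b_{1i}=\frac1{f_0}\Big((f_h-f_{m_0})_{h<m_0},\ (\nabla_\theta f_h)_{h\le m_0},\ \sum_h\alpha_{0h}\nabla_\gamma f_h\Big),\qquad b_{2i}=\frac1{f_0}\big(\partial_k^2f_h\big)_{h\le m_0,\,k\le p},\tag{1}$$
evaluated at $D_i$. Let $b_i$ stack them, and let $B=\operatorname{Cov}(b_i)$, with the corresponding blocks. Put
$$\tilde b_{2i}=b_{2i}-B_{21}B_{11}^{-1}b_{1i},\qquad \tilde B_{22}=B_{22}-B_{21}B_{11}^{-1}B_{12}.$$

**Theorem 2.** *Assume (A1)–(A8), $0.5\in\mathcal B$ and the null hypothesis. For each fixed $K$,*
$$EM_n^{(K)}=\sup_{v\ge0}\Big\{2v^T\sum_{i=1}^n\tilde b_{2i}-nv^T\tilde B_{22}v\Big\}+o_p(1).$$

**Theorem 3.** *In the setting of Theorem 2, let $w\sim N(0,\tilde B_{22})$, and let $\hat v$ maximize $2v^Tw-v^T\tilde B_{22}v$ over $v\ge0$. Let $a_s$ be the probability that $\hat v$ has exactly $s$ positive entries. Then*
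$$EM_n^{(K)}\xrightarrow{d}\sum_{s=0}^{m_0p}a_s\chi_s^2.$$

These are Theorems 2 and 3 of Gao et al. with one change in the conclusion: they omit the last block of $b_{1i}$, the score for $\gamma$. The two versions coincide when $\gamma$ is absent or known, and whenever that score is uncorrelated with their $\tilde b_{2i}$. Otherwise the printed version can be false, as Section 4 shows.

The method has three by-products, none of which is used for Theorems 1–3.

**Proposition 1.** *In the setting of Theorem 2 the following hold.*

*(a) Theorems 2 and 3 remain true for $K=K_n=o(n)$.*

*(b) For fixed $k$, the differences $\alpha^{(k)}-\alpha_0$, $\beta^{(k)}-\beta_0$, $\gamma^{(k)}-\gamma_0$ and $\beta_h^{(k)}\theta_{1h}^{(k)}+(1-\beta_h^{(k)})\theta_{2h}^{(k)}-\theta_{0h}$ are $O_p(n^{-1/2})$. Both $\theta_{1h}^{(k)}$ and $\theta_{2h}^{(k)}$ equal $\theta_{0h}+O_p(n^{-1/4})$.*

*(c) Drop (A8), enlarge $b_{2i}$ to include all $\partial_k\partial_lf_h/f_0$ with $k\le l$, and assume (A5) for the enlarged vector. For $u\in\mathbb R^p$, let $u^{[2]}$ have entries $u_k^2$ and $2u_ku_l$ for $k<l$. For fixed $K$, Theorem 2 holds with the orthant replaced by $\mathcal K=\{(u_1^{[2]},\dots,u_{m_0}^{[2]}):u_h\in\mathbb R^p\}$.*

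Part (b) is Theorem 1 of Gao et al., with the rate for $\beta$ improved from $n^{-1/6}$. Rank-constrained cones like the one in (c) are familiar; see Niu, Li and Zhang (2011) and Le et al. (2026).

## 4. An example with a common effect

Let $X=\pm1$ with equal probabilities and $Z=1$. Given $X$, let $Y$ be exponential with mean $e^\eta$, where $\eta=\theta X+\gamma$. Take $m_0=2$, equal weights, $\theta_{01}=-L$, $\theta_{02}=L$, $\gamma_0=0$, $\Theta=[-L-1,L+1]$ and $\Gamma=[-1,1]$.

By uniqueness of Laplace transforms, the mixture determines the laws of $\gamma+\theta$ and $\gamma-\theta$, and hence $\gamma$ and $\Psi$. Put $U_h=Ye^{-\theta_{0h}X}$. Near $(\theta_{0h},0)$, the first four derivatives of $f$ are $O\{(1+U_h)^4e^{-0.9U_h}\}$. Since $f_0\ge f_h/2$, (A4) holds. The other conditions, including the printed (C7) and (C8), are immediate, except for the positive definiteness checked next.

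With $U=Ye^{-\eta}$, put $S=\partial_\eta f/f=U-1$ and $H=\partial_\eta^2f/f=U^2-3U+1$. For standard exponential $U$,
$$ES=EH=0,\qquad ES^2=E(SH)=1,\qquad EH^2=5.$$
We have $f_h^2/f_0=2f_h-f_1f_2/f_0$ and $f_1f_2/f_0\le\sqrt{f_1f_2}$. For polynomials $P_1,P_2$, the integral $\int|P_1(U_1)P_2(U_2)|\sqrt{f_1f_2}\,dy$ tends to zero as $L\to\infty$. Indeed, in the variable $\log y$ it is the inner product of two fixed square-integrable functions shifted $2L$ apart. Hence $B$ converges to the covariance of
$$(2\chi_1-2\chi_2,\ 2\chi_1XS,\ 2\chi_2XS,\ S,\ 2\chi_1H,\ 2\chi_2H),$$
where $\chi_1=1-\chi_2$ is a fair Bernoulli variable, and $\chi_1,X,U$ are independent.

Each of the first three entries is uncorrelated with all the others. The last three have covariance
$$\begin{pmatrix}1&1&1\\1&10&0\\1&0&10\end{pmatrix}.$$
Thus (A5) holds for large $L$. The correlation in $\tilde B_{22}$ tends to $-1/9$, but it tends to $0$ if the $\gamma$-score is omitted. For correlation $\rho$,
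$$a_0=P(w\le0)=\tfrac14+\frac{\arcsin\rho}{2\pi}.$$
So for large fixed $L$, the true limit law has mass close to $0.232$ at zero, while the printed one has mass close to $0.25$.

## 5. Discussion

Exact M-steps are unnecessary, since Theorem 1 applies to any generalized EM steps. The penalty need not diverge at $0$ or $1$ either: the small gain in likelihood is enough to keep the weights away from zero. In practice the weights $a_s$ should be computed with the $\gamma$-score included. Condition (A8) is restrictive in a GLM, where $\partial_k\partial_lf=X_kX_l\,\partial_\eta^2f$, and uncorrelated covariates do not ensure it. When it fails, Proposition 1(c) is the relevant statement.

---

# Supplementary File

## S1. Assumptions

- **(A1)** $E|\log f_0|<\infty$ and $E\log(1+\sup_{\Theta\times\Gamma}f)<\infty$. Almost surely, $f\to0$ as $\|\theta\|+\|\gamma\|\to\infty$ within $\Theta\times\Gamma$.
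- **(A2)** $f$ has four continuous derivatives in $(\theta,\gamma)$.
- **(A3)** If $\Psi$ has at most $2m_0$ atoms and $f(\cdot;\Psi,\gamma)=f_0$ almost surely, then $(\Psi,\gamma)=(\Psi_0,\gamma_0)$.
- **(A4)** Near each $(\theta_{0h},\gamma_0)$, the derivatives of $f$ of orders one to four are bounded in absolute value by $G(D)f_0(D)$, where $EG^3<\infty$.
- **(A5)** $B$ is positive definite.
- **(A6)** The penalty is nonpositive, finite on $(0,1)$, and zero at $0.5$.
- **(A7)** Each $(\theta_{0h},\gamma_0)$ is interior to $\Theta\times\Gamma$, and $\theta_{01}^T\mathbf 1<\dots<\theta_{0m_0}^T\mathbf 1$.
- **(A8)** $\partial_k\partial_lf_h=0$ almost surely, for all $h$ and $k\ne l$.

These correspond as follows to (C1)–(C8) of Gao et al.

Condition (A1) is Wald's condition (C1), with the local bounds combined by a finite cover and the limit read as leaving every compact set. Its last clause is void on compact parameter sets. Some restriction of the parameters is needed in a GLM with $p+q\ge2$, because the linear predictor is constant along a line. Condition (A2) is (C2), and (A6) is part of (C6).

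Conditions (A3)–(A5) are the parts we need of (C3)–(C5), with $\gamma$ included among the parameters and the envelope read as a function of $D$. In a GLM, a mixed derivative is dominated by the largest pure derivative of the same order, so (C4) implies (A4) when $q=0$.

Gao et al. explain (C8) as the vanishing of the cross-derivatives. We require this only at the true atoms. If it is required at every $\theta$, then (C3) forces $p=1$, since equal masses on either pair of opposite corners of a coordinate rectangle give the same mixture.

We do not use (C7). Condition (A7) makes explicit what their construction presupposes: the true atoms can be perturbed, and the intervals $I_h$ separate them. The ordering is automatic, after relabeling, when $p=1$ or $m_0=1$.

## S2. Proof of Theorems 1–3

### S2.1 Proof of Theorem 1

We use Pinsker's inequality for probability vectors:
$$\operatorname{KL}(x,y):=\sum_jx_j\log(x_j/y_j)\ge\tfrac12\|x-y\|_1^2.$$
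Let $\zeta,\zeta'$ be two parameters. Average the identity
$$\log f(D_i;\Psi',\gamma')=\log\{\pi'_jf(D_i;\theta'_j,\gamma')\}-\log\omega_{ij}(\zeta')$$
over $j$ with weights $\omega_{ij}(\zeta)$, omitting zero weights, and sum over $i$. Subtracting the case $\zeta'=\zeta$ gives, whenever $Q(\zeta'\mid\zeta)$ is finite,
$$l_n(\zeta')-l_n(\zeta)=Q(\zeta'\mid\zeta)-Q(\zeta\mid\zeta)+\sum_i\operatorname{KL}\{\omega_i(\zeta),\omega_i(\zeta')\}.\tag{2}$$
Hence a generalized EM step increases $pl_n$ by at least $\frac12\sum_i\|\omega_i(\zeta')-\omega_i(\zeta)\|_1^2$. In particular $g\ge0$, and $g\le R$ because $\operatorname{pen}\le0$. Summing over the $k$ steps and applying Cauchy–Schwarz to the $nk$ terms gives
$$\frac1n\sum_i\|\omega_i(\xi')-\omega_i(\xi)\|_1\le\sqrt{2kg/n}.\tag{3}$$

Next let $\bar\zeta$ be $\zeta$ with its weights $\pi(\zeta)$ replaced by $\bar\omega(\zeta)=n^{-1}\sum_i\omega_i(\zeta)$. Dropping the last sum in (2) gives
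$$l_n(\bar\zeta)-l_n(\zeta)\ge n\operatorname{KL}\{\bar\omega(\zeta),\pi(\zeta)\}\ge\tfrac n2\|\bar\omega(\zeta)-\pi(\zeta)\|_1^2.\tag{4}$$
For $\zeta\in\{\xi,\xi'\}$ we have $l_n(\zeta)\ge pl_n(\xi)$, so the left side is at most $R$. The triangle inequality along $\pi,\bar\omega(\xi),\bar\omega(\xi'),\pi'$ finishes the proof. ∎

### S2.2 Proof of Theorem 2

From now on, assertions about random quantities hold with probability tending to one. A random parameter $\xi$ is *consistent* if $\Psi\to\Psi_0$ weakly and $\gamma\to\gamma_0$, in probability. It is *regular* if, in addition, all its weights exceed a positive constant.

Every atom of a regular $\xi$ approaches the support of $\Psi_0$. Let $V_h$ contain the indices $j$ whose nearest true atom is $\theta_{0h}$, and put $u_j=\theta_j-\theta_{0h}$ for $j\in V_h$. The sizes of the $V_h$ do not matter. With squares taken entrywise, let $t=t(\xi)$ stack
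$$t_1=\Big(\big(\textstyle\sum_{V_h}\pi_j-\alpha_{0h}\big)_{h<m_0},\ \big(\sum_{V_h}\pi_ju_j\big)_{h\le m_0},\ \gamma-\gamma_0\Big),\qquad t_2=\Big(\tfrac12\textstyle\sum_{V_h}\pi_ju_j^2\Big)_{h\le m_0}\ge0.$$
Define $\Lambda_n(t)=2t^T\sum_ib_i-nt^TBt$. We need two lemmas, proved in Section S3.

**Lemma 1.** *We have $\sup l_n=o_p(n)$. If $l_n(\xi)$ is bounded below by a constant, then $\xi$ is consistent.*

**Lemma 2.** *Let $\xi$ be regular. If $l_n(\xi)$ is bounded below by a constant, then $t=O_p(n^{-1/2})$. If $t=O_p(n^{-1/2})$, then $2l_n(\xi)=\Lambda_n(t)+o_p(1)$.*

Let $\Lambda_n^0$ and $\Lambda_n^+$ be the maxima of $\Lambda_n$ over $\{t_2=0\}$ and $\{t_2\ge0\}$. The $b_i$ are centered (Section S3.2), so $\sum_ib_i=O_p(n^{1/2})$ and both maximizers are $O_p(n^{-1/2})$. At that scale, changing $t$ by $O_p(n^{-1})$ changes $\Lambda_n(t)$ by $o_p(1)$.

*(1) The null fit.* Represent $\hat\xi$ by splitting each atom into equal halves. Since $l_n(\hat\xi)\ge0$, it is consistent. It has at most $m_0$ distinct atoms, so exactly one approaches each $\theta_{0h}$, with mass tending to $\alpha_{0h}$. Thus $\hat\xi$ is regular and $t_2=O_p(\|t_1\|^2)$. Lemma 2 gives
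$$2l_n(\hat\xi)\le\Lambda_n^0+o_p(1).$$
By (A7), each slab $\{\theta:\theta^T\mathbf 1\in I_h\}$ contains a fixed ball around $\theta_{0h}$.

*(2) The iterates.* Fix $\beta_0$. The true density is represented in $\Omega(\beta_0)$, so for every $k$,
$$l_n(\xi^{(k)})\ge pl_n(\xi^{(k)})\ge pl_n(\xi^{(1)})\ge\operatorname{pen}(\beta_0).$$
By Lemma 1, $\xi^{(1)}$ and $\xi^{(K)}$ are consistent, and $R=\sup l_n-pl_n(\xi^{(1)})=o_p(n)$. Since $\alpha_h^{(1)}$ is the mass of the $h$th slab, it tends to $\alpha_{0h}$, so $\xi^{(1)}$ is regular. Theorem 1 gives $\pi^{(K)}-\pi^{(1)}=o_p(1)$, so $\xi^{(K)}$ is regular too. By Lemma 2,
$$2l_n(\xi^{(K)})\le\Lambda_n^++o_p(1).$$

*(3) Both bounds are attained.* Let $\tau$ be either maximizer, with blocks $(d_h)_{h<m_0}$, $(\mu_h)$, $e$ and $(v_h)$. Put $d_{m_0}=-\sum_{h<m_0}d_h$, and define $\xi_\tau$ by
$$\alpha_h=\alpha_{0h}+d_h,\quad\beta_h=\tfrac12,\quad\gamma=\gamma_0+e,\quad\theta_{1h},\theta_{2h}=\theta_{0h}+\frac{\mu_h}{\alpha_h}\pm\sqrt{\frac{2v_h}{\alpha_h}},\tag{5}$$
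with entrywise square roots. This parameter is regular and lies in $\Omega(\frac12,\dots,\frac12)$. Its coordinates $t(\xi_\tau)$ equal $\tau$, except that $v_h$ becomes $v_h+\mu_h^2/(2\alpha_h)=v_h+O_p(n^{-1})$. Hence $2l_n(\xi_\tau)=\Lambda_n(\tau)+o_p(1)$.

For the first maximizer, $v=0$ and $\xi_\tau$ belongs to the null model. Therefore $2l_n(\hat\xi)=\Lambda_n^0+o_p(1)$. For the second, the run started at $\beta_0=(\frac12,\dots,\frac12)$ satisfies
$$2l_n(\xi^{(K)})\ge2pl_n(\xi^{(K)})\ge2pl_n(\xi^{(1)})\ge2l_n(\xi_\tau)=\Lambda_n^++o_p(1).$$
Since $\mathcal B$ is finite and $\operatorname{pen}\le0$, we obtain $EM_n^{(K)}=\Lambda_n^+-\Lambda_n^0+o_p(1)$. Finally,
$$\Lambda_n(t_1,t_2)=\Lambda_n(t_1+B_{11}^{-1}B_{12}t_2,\,0)+2t_2^T\sum_i\tilde b_{2i}-nt_2^T\tilde B_{22}t_2.$$
As $t_1$ is unconstrained, $\Lambda_n^+-\Lambda_n^0$ is the stated supremum. ∎

### S2.3 Proof of Theorem 3

Put $W=\tilde B_{22}$, which is positive definite. The function $\phi(w)=\max_{v\ge0}(2v^Tw-v^TWv)$ is finite and convex, hence continuous. By Theorem 2 and the central limit theorem,
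$$EM_n^{(K)}=\phi\Big(n^{-1/2}\sum_i\tilde b_{2i}\Big)+o_p(1)\xrightarrow{d}\phi(w).$$
The first-order conditions show that $\hat v$ has support $J$ exactly when
$$W_{JJ}^{-1}w_J>0\quad\text{and}\quad r:=w_{J^c}-W_{J^cJ}W_{JJ}^{-1}w_J\le0.$$
If $J$ is empty, then $\phi(w)=0$ on this event. Otherwise $\phi(w)=\|z\|^2$ there, where $z=W_{JJ}^{-1/2}w_J$ is standard normal. The variables $\|z\|$, $z/\|z\|$ and $r$ are independent, and the event depends only on the last two. Given the event, $\phi(w)$ is therefore $\chi^2_{|J|}$. Sum over $J$. ∎

## S3. Proof of Lemmas 1–2

### S3.1 Proof of Lemma 1

Adjoin a point at infinity to each of $\Theta,\Gamma$ that is unbounded, and set $f=0$ when either argument is infinite. The space of parameters $\xi$ becomes compact. By (A1), $\ell(\xi)=\log\{f(D;\Psi,\gamma)/f_0(D)\}$ is continuous into $[-\infty,\infty)$ and has an integrable upper bound.

Jensen's inequality gives $E\ell(\xi)\le0$. Equality requires $f(\cdot;\Psi,\gamma)=f_0$, which excludes mass at infinity and by (A3) forces $(\Psi,\gamma)=(\Psi_0,\gamma_0)$.

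Suppose $E\ell<\kappa$ at every point of a closed set $F$. By monotone convergence, each such point has a neighborhood $N$ with $E\sup_N\ell<\kappa$. A finite subcover and the law of large numbers give $\limsup n^{-1}\sup_Fl_n<\kappa$ almost surely.

For the first claim, take $F$ to be the whole space and any $\kappa>0$, noting that $\sup l_n\ge0$. For the second, take $\kappa=0$ and let $F$ consist of the parameters with $(\Psi,\gamma)$ outside a given open neighborhood of the truth. ∎

### S3.2 Proof of Lemma 2

For a multi-index $\nu$ in $(\theta,\gamma)$ with $1\le|\nu|\le4$, put $F_i^\nu=\partial^\nu f(D_i;\cdot)/f_0(D_i)$. Condition (A4) permits differentiation of $\int f=1$, so $F_i^\nu(\theta_{0h},\gamma_0)$ is centered. Its sum over $i$ is therefore $O_p(n^{1/2})$.

At points converging uniformly in probability to $(\theta_{0h},\gamma_0)$, the sum is $o_p(n)$. This follows from the law of large numbers, because the expected oscillation of $F_i^\nu$ over a shrinking ball tends to zero by dominated convergence. Also $(f_h-f_{m_0})/f_0$ is bounded and centered. Thus $Eb_i=0$ and $E\|b_i\|^3<\infty$.

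Regularity gives $t=o_p(1)$ and $\|u_j\|^2=O_p(\|t\|)$, while $\|\gamma-\gamma_0\|\le\|t\|$. Expand each component about its true atom, with a fourth-order remainder. Using (A8),
$$\delta_i:=\frac{f(D_i;\Psi,\gamma)}{f_0(D_i)}-1=t^Tb_i+r_i.$$
The remainder $r_i$ has finitely many terms, with coefficients not depending on $i$. They are of two kinds.

- Terms $F_i^\nu(\theta_{0h},\gamma_0)$ with coefficient $O_p(\|t\|^{3/2})$. These are the cubic terms, the quadratic terms involving $\gamma-\gamma_0$, and the error from replacing $\sum_{V_h}\pi_j$ by $\alpha_{0h}$ in the linear $\gamma$-term.
- Terms $F_i^\nu$ with $|\nu|=4$, evaluated at intermediate points, with coefficient $O_p(\|t\|^2)$.

Consequently $|r_i|\le o_p(\|t\|)G(D_i)$ uniformly in $i$, and
$$\sum_ir_i=O_p(n^{1/2}\|t\|^{3/2})+o_p(n\|t\|^2)=o_p(1+n\|t\|^2).$$
The law of large numbers now gives
$$\sum_i(2\delta_i-\delta_i^2)=\Lambda_n(t)+o_p(1+n\|t\|^2),\qquad\sum_i|\delta_i|^3=O_p(n\|t\|^3).\tag{6}$$

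Since $2\log(1+x)\le2x-x^2+\frac23x^3$ for $x>-1$,
$$2l_n(\xi)\le O_p(n^{1/2}\|t\|)-\{\lambda_{\min}(B)-o_p(1)\}n\|t\|^2+o_p(1).$$
A constant lower bound on $l_n(\xi)$ therefore forces $t=O_p(n^{-1/2})$.

If $t=O_p(n^{-1/2})$, then $\max_i|\delta_i|^3\le\sum_i|\delta_i|^3=o_p(1)$. The expansion $2\log(1+x)=2x-x^2+O(|x|^3)$ near zero, together with (6), gives the second claim. ∎

## S4. Proof of Proposition 1

(a) Fixed $K$ was used only to show that $\xi^{(K)}$ is regular. Put $c=\frac12\min_h\alpha_{0h}\beta_{0h}$. Let $\xi'$ be the result of the first generalized EM step at which $\|\pi'-\pi^{(1)}\|_1>c$, or $\xi^{(K)}$ if there is no such step.

By Theorem 1, any single step moves the weights by at most $3\sqrt{2R/n}=o_p(1)$. Hence $\min_j\pi'_j\ge c-o_p(1)$. Since $l_n(\xi')\ge\operatorname{pen}(\beta_0)$, the parameter $\xi'$ is regular, and Lemma 2 shows that its total gain $g$ is $O_p(1)$. Theorem 1 now gives
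$$\|\pi'-\pi^{(1)}\|_1=o_p(1)+O_p\big(\sqrt{K/n}\big)=o_p(1).$$
Thus $\xi'=\xi^{(K)}$.

(b) For $\zeta=\xi^{(1)},\xi^{(k)}$, inequality (4) shows that $\bar\zeta$ is regular and that $l_n(\bar\zeta)\ge\operatorname{pen}(\beta_0)$. By Lemma 2, both $g$ and the left side of (4) are $O_p(1)$. So (3) and (4) give $\pi^{(k)}-\pi^{(1)}=O_p(n^{-1/2})$, which yields the rate for $\beta$.

The other rates follow from $t=O_p(n^{-1/2})$ once we know that $V_h=\{1h,2h\}$. At $\xi^{(1)}$ the slabs enforce this. At either iterate, for $j\in V_h$, condition (A4) and $\max_i|\delta_i|=o_p(1)$ give
$$\frac1n\sum_i\big|\omega_{ij}-\pi_jf_h(D_i)/f_0(D_i)\big|=o_p(1).$$
If $j$ passed from $V_h$ to another $V_{h'}$, the left side of (3) would be at least $\pi_j^{(1)}E(|f_h-f_{h'}|/f_0)-o_p(1)$. The expectation is positive by (A3), whereas the right side of (3) is $o_p(1)$. So no index changes group.

(c) Replace entrywise squares by $u^{[2]}$. Then $t^Tb_i$ contains the whole quadratic term in $\theta$, so Lemma 2, steps (1) and (2) of Section S2.2, and part (b) apply without (A8). Because $V_h=\{1h,2h\}$, the $h$th block of $t_2(\xi^{(K)})$ is
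$$\tfrac12\alpha_h\beta_h(1-\beta_h)(\theta_{1h}-\theta_{2h})^{[2]}+O_p(n^{-1}).$$
Thus $t_2$ is within $O_p(n^{-1})$ of the closed cone $\mathcal K$, which gives the upper bound with $\mathcal K$ in place of the orthant. For attainment, read the square root in (5) as a vector $u$ with $u^{[2]}=2v_h/\alpha_h$. ∎
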